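# Least-gap solutions of the possibly inconsistent multiple-set split equality common fixed-point problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Zong proved weak convergence of norm-free parallel and cyclic algorithms for the multiple-set split equality common fixed-point problem of firmly quasi-nonexpansive operators with demiclosed residuals, assuming that a solution exists. We drop the assumption that the equation $Ax=By$ can be met. Suppose that each of the two families has a common fixed point and that the gap $\|Ax-By\|$ attains its minimum over these points. We give an explicit norm-free algorithm that converges strongly to the nearest minimizing pair, provided that one parameter sequence decreases slowly relative to a modulus of the problem. Such a sequence always exists. One fixed sequence serves for all consistent problems, all problems whose two common fixed-point sets have interior points, and all finite-dimensional semialgebraic problems. For a class of problems defined by a family of concave bounds on the modulus, we show that a convergent method based on operator evaluations exists if and only if the bounds have a common asymptotic majorant tending to zero. In that case our algorithm is such a method. In particular, no method based on evaluations, even a randomized one, solves all problems whose first family consists of two projections in $\mathbb R^4$.

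**MSC:** 47H09; 47H10; 47J25; 90C25

**Keywords:** Split equality problem; Inconsistent problem; Firmly quasi-nonexpansive operator; Strong convergence; Iterative regularization; Hilbert space

## 1 Introduction

Throughout, $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators between real Hilbert spaces. Given operators $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$, the multiple-set split equality common fixed-point problem (MSECFP) asks for

$$x^*\in\bigcap_{i=1}^pF(U_i),\qquad y^*\in\bigcap_{j=1}^rF(T_j)\quad\text{with } Ax^*=By^*,\tag{1.1}$$

where $F(\cdot)$ denotes the fixed-point set. For metric projections it is called the multiple-set split equality problem (MSEP). The model goes back to Moudafi [1] and contains the multiple-set split feasibility problem [2] and the split common fixed-point problem [3].

The first algorithms [1, 4] used step sizes that depend on $\|A\|$ and $\|B\|$. Zhao and Zong [5] avoided these norms by using a self-adaptive step $\tau_n$ in

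$$\begin{cases}x_{n+1}=x_n-\tau_n\bigl[\sum_i\alpha_n^i(x_n-U_ix_n)+A^*(Ax_n-By_n)\bigr],\\ y_{n+1}=y_n-\tau_n\bigl[\sum_j\beta_n^j(y_n-T_jy_n)-B^*(Ax_n-By_n)\bigr].\end{cases}\tag{1.2}$$

Their main result [5, Theorem 3.1] gives weak convergence when (1.1) is consistent, the operators are firmly quasi-nonexpansive with demiclosed residuals, and the weights have positive lower limits. They also treated cyclic and mixed weights. Strongly convergent methods for split equality problems can be found in [6, 7], and another class of operators is treated in [8]. All these results assume consistency. Outer approximation methods such as [9] can be run without it, but they then stop or drift to infinity.

Consistency can be destroyed by an arbitrarily small error in the data, and then (1.2) need not respect any constraint. For instance, on the real line take $A=B=I$, $U_1\equiv1$ and $T_1\equiv-1$. Then $(1/3,-1/3)$ is stationary for (1.2). In the spirit of hard-constrained feasibility [10], we therefore consider the *least-gap problem*

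$$\text{minimize }\|Ax-By\|\quad\text{subject to } x\in\bigcap_{i=1}^pF(U_i),\quad y\in\bigcap_{j=1}^rF(T_j).\tag{1.3}$$

If (1.1) is consistent, the two problems have the same solutions.

When one can project onto both intersections, (1.3) is solved by classical methods [11, 12]. Otherwise it is a hierarchical problem whose objective is in general not strongly convex. For problems of this kind in finite dimensions, Yamada and Ogura [13] and Solodov [14] gave conditions under which the distance to the solution set tends to zero. Convergence of the iterates themselves was obtained by Cabot [15] and by Attouch, Czarnecki and Peypouquet [16] under conditions linking the parameters to the growth of a penalty. Closest to our positive results are those of Xu [17] and Marino and Xu [18]. They prove strong convergence for a nonexpansive constraint operator $V$ with an error bound $d(z,F(V))\le\kappa\|z-Vz\|^\theta$. The operators of [5] may be discontinuous and need not satisfy any such bound. On the negative side, Zhang et al. [19] showed that zero-respecting methods cannot approximate the value of a convex bilevel problem within a prescribed number of steps. This does not exclude convergence in the limit.

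In this paper we keep the operators of [5] and the cost of one step of (1.2). Assuming that (1.3) has a solution, we prove the following.

- An explicit algorithm with parallel, cyclic or mixed weights converges strongly to the nearest solution of (1.3), if its regularization parameter decreases slowly relative to a *gap modulus* (Theorem 3.1). For consistent problems the modulus is zero and this condition is void.
- One fixed parameter sequence covers several large classes (Theorem 3.2). They include all problems in which both intersections have interior points. There, no continuity or error bound is required, and no interior point has to be known.
- Among the classes defined by concave bounds on the modulus, we determine exactly those that admit a convergent method based on operator evaluations. Our algorithm solves each of them (Theorem 4.1).

To our knowledge, these results on inconsistent problems are new, but several ingredients are classical. Combining a penalty with a slowly vanishing Tikhonov term is iterative regularization [20, 21]. Normalized steps that exploit an interior point go back to Polyak [22] and underlie the finitely convergent methods of [23, 24]; see also [25] for the use of a known Slater point in variational inequalities. Section 4 uses a resisting oracle [26] and forces oscillation by repeated changes of the input, as in [27].

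## 2 Preliminaries

### 2.1 Concepts

We write $\rightharpoonup$ for weak convergence, $d(z,C)$ for the distance from $z$ to $C$, and $s_+=\max\{s,0\}$. We put $\operatorname{sgn}z=z/\|z\|$ for $z\ne0$ and $\operatorname{sgn}0=0$.

**Definition 2.1** An operator $V$ on a Hilbert space is *firmly quasi-nonexpansive* if $F(V)\neq\emptyset$ and

$$\langle z-Vz,z-q\rangle\ge\|z-Vz\|^2\quad\text{for all } z \text{ and all } q\in F(V).\tag{2.1}$$

**Definition 2.2** The residual $I-V$ is *demiclosed at the origin* if $z_k\rightharpoonup z$ and $z_k-Vz_k\to0$ imply $z\in F(V)$.

For a firmly quasi-nonexpansive $V$, the set $F(V)$ consists exactly of those $q$ that satisfy the inequality in (2.1) for every $z$. Hence it is closed and convex. The projection $P_C$ onto a nonempty closed convex set satisfies

$$\langle z-P_Cz,q-P_Cz\rangle\le0,\qquad \|q-P_Cz\|^2\le\|z-q\|^2-\|z-P_Cz\|^2\qquad(q\in C).\tag{2.2}$$

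It is firmly quasi-nonexpansive, and its residual is demiclosed at the origin.

### 2.2 Mathematical model

Let all $U_i$ and $T_j$ be firmly quasi-nonexpansive. On $H=H_1\times H_2$, with points $z=(x,y)$, define

$$Gz=Ax-By,\qquad V_iz=(U_ix,y),\qquad V_{p+j}z=(x,T_jy).$$

For $1\le l\le p+r$ put $F_l=F(V_l)$ and $\nu_l(z)=\operatorname{sgn}(z-V_lz)$. By (2.1),

$$\langle\nu_l(z),z-q\rangle\ge\|z-V_lz\|\ge0\qquad(z\in H,\ q\in F_l).\tag{2.3}$$

Suppose that $S=\bigcap_lF_l$ is nonempty. The value and the solution set of (1.3) are

$$\delta=\inf_{z\in S}\|Gz\|,\qquad\Gamma=\{z\in S:\|Gz\|=\delta\}.$$

If $\Gamma\ne\emptyset$, the convex set $G(S)$ has a unique element $g$ of least norm, and $\Gamma=S\cap G^{-1}(g)$ is closed and convex.

Fix a reference point $\hat z\in S$. It is used only in the analysis. We measure infeasibility by

$$e_l(z)=\inf_{w\in H}\bigl\{\|z-w\|+\langle\nu_l(w),w-\hat z\rangle\bigr\},\qquad e(z)=\max_le_l(z).\tag{2.4}$$

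Each $e_l$ is nonnegative and $1$-Lipschitz. Taking $w=z$, or $w\in F_l$, gives

$$e_l(z)\le\langle\nu_l(z),z-\hat z\rangle,\qquad e_l(z)\le d(z,F_l).\tag{2.5}$$

If $V_l$ is a projection, (2.3) and the triangle inequality show that $e_l(z)=d(z,F_l)$.

**Definition 2.3** The *gap modulus* of the problem, relative to $\hat z$, is

$$\omega(t)=\sup\left\{\frac{(\delta-\|Gz\|)_+}{(1+\|z\|)^2}:\ e(z)\le t\right\},\qquad t>0.$$

It measures how far a nearly feasible point can undercut the least gap. It is nondecreasing, and it vanishes identically when (1.1) is consistent.

### 2.3 Known lemmas

**Lemma 2.1** ([28]) *Let $s_k\ge0$ and $s_{k+1}\le(1-\gamma_k)s_k+\gamma_kc_k$, where $\gamma_k\in[0,1]$, $\sum_k\gamma_k=\infty$ and $\limsup_kc_k\le0$. Then $s_k\to0$.*

**Lemma 2.2** ([29, Chapter 2]) *A set defined by a first-order formula over the reals from semialgebraic sets is semialgebraic. A semialgebraic function on $(0,1)$ that tends to $0$ as $t\downarrow0$ is $O(t^a)$ for some $a>0$.*

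## 3 Parallel, cyclic and mixed iterative algorithms

Put $t_n=(n+1)^{-1/6}$. This section uses four assumptions.

(A1) The sets $\bigcap_iF(U_i)$ and $\bigcap_jF(T_j)$ are nonempty.

(A2) Every $U_i$ and $T_j$ is firmly quasi-nonexpansive and has a residual that is demiclosed at the origin.

(A3) The weights $\alpha_n^i,\beta_n^j\ge0$ satisfy $\sum_i\alpha_n^i=\sum_j\beta_n^j=1$. There are an integer $N\ge1$ and $c_0>0$ such that $\sum_{m=n}^{n+N-1}\alpha_m^i\ge c_0$ and $\sum_{m=n}^{n+N-1}\beta_m^j\ge c_0$ for all $i,j$ and all large $n$.

(A4) $\lambda_n>0$, $\lambda_n\to0$, $\lambda_{n+1}/\lambda_n\to1$ and $t_n/\lambda_n\to0$.

**Algorithm 3.1** Choose any $z_0=(x_0,y_0)\in H$ and compute, for $n\ge0$,

$$\begin{cases}u_n=\sum_i\alpha_n^i\operatorname{sgn}(x_n-U_ix_n)+t_n^2\bigl[\lambda_n(x_n-x_0)+A^*(Ax_n-By_n)\bigr],\\ x_{n+1}=x_n-t_n^3u_n,\\ v_n=\sum_j\beta_n^j\operatorname{sgn}(y_n-T_jy_n)+t_n^2\bigl[\lambda_n(y_n-y_0)-B^*(Ax_n-By_n)\bigr],\\ y_{n+1}=y_n-t_n^3v_n.\end{cases}\tag{3.1}$$

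*Remark 3.1* No operator norm enters (3.1). Assumption (A3) holds with $N=1$ for weights with positive lower limits. It holds with $N=\max\{p,r\}$ when one or both families are instead visited cyclically. Thus it covers the weights of all four theorems of [5].

With $z_n=(x_n,y_n)$ and $(\pi_n^l)_l=(\alpha_n^1,\dots,\alpha_n^p,\beta_n^1,\dots,\beta_n^r)$, the algorithm reads

$$z_{n+1}=z_n-t_n^3d_n,\qquad d_n=\sum_l\pi_n^l\nu_l(z_n)+t_n^2G^*Gz_n+t_n^2\lambda_n(z_n-z_0).\tag{3.2}$$

**Lemma 3.1** *Assume* (A1) *and* (A2).

(i) *If $w_k\rightharpoonup w$ and $e(w_k)\to0$, then $w\in S$.*

(ii) *$\omega(t)\to0$ as $t\downarrow0$.*

(iii) *For all $z\in H$ and $t>0$, we have $\delta-\|Gz\|\le\omega(t)(1+\|z\|)^2+\delta e(z)/t$.*

*Proof* (i) Fix $l$. By (2.3) and (2.4), there are points $w_k'$ with $\|w_k-w_k'\|+\|w_k'-V_lw_k'\|\to0$. Then $w_k'\rightharpoonup w$, and demiclosedness gives $w\in F_l$.

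(ii) Otherwise there are $\eta>0$ and points $w_k$ with $e(w_k)\to0$ and $\delta-\|Gw_k\|\ge\eta(1+\|w_k\|)^2$. These points are bounded. A weak cluster point $w$ lies in $S$ by (i) and satisfies $\|Gw\|\le\delta-\eta$, which is impossible.

(iii) If $e(z)\le t$, use the definition of $\omega$. If $e(z)>t$, the last term is at least $\delta$. □

The next estimate compares $z_n$ with a point shifted slightly towards $\hat z$. The shift brings the function $e$ into the estimate.

**Lemma 3.2** *Assume* (A1)–(A4) *and let $q\in S$. Put $K=\delta^2+1$ and*

$$\mu_n=\frac{2NK}{c_0}t_n,\quad q_n=q+\mu_n(\hat z-q),\quad s_n=\|z_n-q_n\|^2,\quad b_n=1+\|z_n\|,\quad\gamma_n=2Nt_n^5\lambda_n.$$

*Then, as $n\to\infty$,*

$$s_{n+N}\le s_n-\gamma_n\Delta_n+o(\gamma_n)b_n^2,\tag{3.3}$$

*where*

$$\Delta_n=\langle z_n-z_0,z_n-q\rangle+\frac1{\lambda_n}\left(\frac{Ke(z_n)}{t_n}+\langle Gz_n,Gz_n-Gq\rangle\right).$$

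*Proof* All implied constants are independent of $n$ and $m$. From (3.2) we get $\|d_m\|=O(b_m)$, and so $b_{m+1}=O(b_m)$. Hence, for $n\le m\le n+N$,

$$\|d_m\|=O(b_n),\quad\|z_m-z_n\|=O(t_n^3)b_n,\quad\frac{t_m}{t_n}=1+O(t_n^6),\quad\frac{\lambda_m}{\lambda_n}=1+o(1).\tag{3.4}$$

Also $\|q_n-q\|=O(t_n)$ and $\|q_{n+N}-q_n\|=O(t_n^7)$. Below, sums over $m$ run from $n$ to $n+N-1$. Expanding $\|z_{m+1}-q_n\|^2$ and adding, we obtain

$$s_{n+N}\le s_n-2\sum_mt_m^3\langle d_m,z_m-q_n\rangle+O(t_n^6)b_n^2.\tag{3.5}$$

We estimate the three parts of $d_m$ separately.

Let $n$ be so large that (A3) applies, $\mu_n\le1$, and $t_{n+N}^3\ge t_n^3/2$. By (2.3) and (2.5), for every $l$,

$$\langle\nu_l(z_m),z_m-q_n\rangle=(1-\mu_n)\langle\nu_l(z_m),z_m-q\rangle+\mu_n\langle\nu_l(z_m),z_m-\hat z\rangle\ge\mu_ne_l(z_m)\ge0.$$

Keep only one index $l$ with $e_l(z_n)=e(z_n)$. Since $e_l$ is $1$-Lipschitz, (A3) and (3.4) give

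$$\sum_mt_m^3\sum_l\pi_m^l\langle\nu_l(z_m),z_m-q_n\rangle\ge\frac{t_n^3\mu_n}2\bigl(c_0e(z_n)-O(t_n^3)b_n\bigr)=NKt_n^4e(z_n)-O(t_n^7)b_n.\tag{3.6}$$

For the other two parts, (3.4) and $\|q_n-q\|=O(t_n)$ give

$$\sum_mt_m^5\langle Gz_m,Gz_m-Gq_n\rangle=Nt_n^5\langle Gz_n,Gz_n-Gq\rangle+O(t_n^6)b_n^2,\tag{3.7}$$

$$\sum_mt_m^5\lambda_m\langle z_m-z_0,z_m-q_n\rangle=Nt_n^5\lambda_n\langle z_n-z_0,z_n-q\rangle+o(\gamma_n)b_n^2.\tag{3.8}$$

By (A4), $t_n^6=o(\gamma_n)$. Inserting (3.6)–(3.8) into (3.5) proves (3.3). □

**Theorem 3.1** *Assume* (A1)–(A4), *and let $\{(x_n,y_n)\}$ be generated by Algorithm* 3.1.

(i) *Suppose that $\Gamma\ne\emptyset$ and that, for some reference point $\hat z\in S$,*

$$\omega(t_n)/\lambda_n\to0.\tag{3.9}$$

*Then $(x_n,y_n)$ converges strongly to $P_\Gamma(x_0,y_0)$, and $Ax_n-By_n\to g$. If* (1.1) *is consistent,* (3.9) *holds automatically and the limit solves* (1.1).

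(ii) *If $\Gamma=\emptyset$, the sequence is unbounded.*

*Proof* We have $\gamma_n\to0$, and $\gamma_n\ge t_n^6=1/(n+1)$ for large $n$. Thus $\sum\gamma_n$ diverges along every residue class modulo $N$.

(i) Apply Lemma 3.2 with $q=z^*:=P_\Gamma z_0$, so that $Gq=g$ and $\|g\|=\delta$. The inequality $\frac12(s^2-\delta^2)\ge\delta(s-\delta)$ and Lemma 3.1(iii) give

$$\begin{aligned}\langle Gz_n,Gz_n-g\rangle&=\tfrac12\|Gz_n-g\|^2+\tfrac12\bigl(\|Gz_n\|^2-\delta^2\bigr)\\&\ge\tfrac12\|Gz_n-g\|^2-\delta\omega(t_n)b_n^2-\delta^2e(z_n)/t_n.\end{aligned}$$

Moreover,

$$\langle z_n-z_0,z_n-z^*\rangle=s_n+\langle z^*-z_0,z_n-z^*\rangle+O(t_n)b_n,$$

and $b_n^2=O(1+s_n)$. Since $K-\delta^2=1\ge t_n$, it follows from (3.3) and (3.9) that, for large $n$,

$$s_{n+N}\le(1-\gamma_n)s_n+\gamma_n\bigl[\epsilon_n(1+s_n)-\Phi_n\bigr],\tag{3.10}$$

where $\epsilon_n\to0$ and

$$\Phi_n=\langle z^*-z_0,z_n-z^*\rangle+\frac{e(z_n)+\frac12\|Gz_n-g\|^2}{\lambda_n}.$$

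By the Cauchy–Schwarz inequality, $-\Phi_n\le M+s_n/4$ for some constant $M>0$. Once $\epsilon_n\le1/4$ and $\gamma_n\le1$, (3.10) yields

$$s_{n+N}\le(1-\gamma_n/2)s_n+\gamma_n(M+1)\le\max\{s_n,2M+2\}.$$

So $\{s_n\}$ and $\{z_n\}$ are bounded.

We claim that $\liminf_n\Phi_n\ge0$. Suppose that $\Phi_n\le-\eta<0$ along a subsequence. We may assume that $z_n\rightharpoonup\bar z$ along it. On this subsequence, $e(z_n)+\frac12\|Gz_n-g\|^2=O(\lambda_n)\to0$. Hence $G\bar z=g$, and $\bar z\in S$ by Lemma 3.1(i). Thus $\bar z\in\Gamma$. But $\langle z^*-z_0,\bar z-z^*\rangle\le-\eta$, contrary to (2.2). This proves the claim.

The bracket in (3.10) therefore has nonpositive upper limit. Lemma 2.1, applied on each residue class modulo $N$, gives $s_n\to0$. Since $q_n\to z^*$, we conclude that $z_n\to z^*$ and $Gz_n\to g$. In the consistent case $\delta=0$, so $\omega\equiv0$ and $g=0$.

(ii) Suppose that $\|z_n\|\le R$ for all $n$, and let $q\in S$ be arbitrary. If $\liminf_n\Delta_n$ were positive, (3.3) would force $s_n\to-\infty$. Hence $\Delta_n\le1$ along a subsequence, on which

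$$Ke(z_n)/t_n+\langle Gz_n,Gz_n-Gq\rangle\le O(\lambda_n).$$

In particular $e(z_n)\to0$ there. A weak cluster point $\bar z$ of this subsequence lies in $S$, has $\|\bar z\|\le R$, and satisfies $\|G\bar z\|^2\le\langle G\bar z,Gq\rangle$. Thus $\|G\bar z\|\le\|Gq\|$. It follows that $\delta$ is the infimum of $\|Gz\|$ over the weakly compact set $\{z\in S:\|z\|\le R\}$. This infimum is attained, so $\Gamma\neq\emptyset$. □

*Remark 3.2* Condition (3.9) can be met for every problem satisfying (A1) and (A2). Given numbers $\chi_n\ge0$ with $\chi_n\to0$, put

$$\lambda_n=\sup_{m\ge0}\sqrt{t_m+\chi_m}\,\min\Bigl\{1,\frac{m+1}{n+1}\Bigr\}.\tag{3.11}$$

Then $\lambda_n$ is nonincreasing with limit $0$, $(n+1)\lambda_n$ is nondecreasing, and $\lambda_n\ge\sqrt{t_n+\chi_n}$. Hence (A4) holds and $\chi_n/\lambda_n\to0$. By Lemma 3.1(ii), we may take $\chi_n=\omega(t_n)$.

The next theorem gives classes for which nothing about the modulus has to be known. Write $D(z)=\max_ld(z,F_l)$.

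**Theorem 3.2** *Assume* (A1)–(A3) *and $\Gamma\ne\emptyset$, and take $\lambda_n=1/\log(n+2)$. Then Algorithm* 3.1 *converges strongly to $P_\Gamma(x_0,y_0)$ in each of the following cases.*

(a) *Problem* (1.1) *is consistent.*

(b) *Both $\bigcap_iF(U_i)$ and $\bigcap_jF(T_j)$ have interior points.*

(c) *There are $\hat z\in S$, $\kappa>0$ and $\theta\in(0,1]$ such that*

$$d(z,S)\le\kappa D(z)^\theta\quad\text{in a neighborhood of some point of }\Gamma,\tag{3.12}$$

*and, for each $l$, either $\hat z\in\operatorname{int}F_l$ or*

$$d(w,F_l)\le\kappa(1+\|w\|)\|w-V_lw\|^\theta\quad\text{for all }w\in H.\tag{3.13}$$

(d) *The spaces are finite-dimensional, and all $U_i$ and $T_j$ have semialgebraic graphs.*

*In cases* (a) *and* (b), *and in case* (c) *with $\theta=1$, any sequence satisfying* (A4) *may be used instead.*

*Proof* By Theorem 3.1, it suffices to show that $\omega(t)=O(t^a)$ for some $a>0$, with $a=1$ for the last assertion. Case (a) is immediate. In case (d), the functions $\nu_l$, $e$ and $\omega$ are semialgebraic, so Lemmas 3.1(ii) and 2.2 apply.

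Consider (c). Let $e(z)\le t\le1/2$ and fix $l$. There is a point $w$ with

$$\|z-w\|+\langle\nu_l(w),w-\hat z\rangle\le2t.$$

Suppose first that $F_l$ contains the closed ball of radius $\rho>0$ about $\hat z$. If $w\notin F_l$, then (2.3) with $q=\hat z+\rho\nu_l(w)$ gives $\langle\nu_l(w),w-\hat z\rangle\ge\rho$. So for $2t<\rho$ we have $w\in F_l$ and $d(z,F_l)\le2t$. If instead (3.13) holds, then $\|w-V_lw\|\le2t$ by (2.3), and

$$d(z,F_l)\le2t+\kappa(2+\|z\|)(2t)^\theta.$$

Thus there is a constant $M$ such that, for all small $t$,

$$e(z)\le t\quad\Longrightarrow\quad D(z)\le M(1+\|z\|)t^\theta.\tag{3.14}$$

Let (3.12) hold on the closed ball of radius $\rho_0>0$ about $\bar z\in\Gamma$. Put $c=\rho_0/(\rho_0+\|z-\bar z\|)$ and $z'=\bar z+c(z-\bar z)$, which lies in that ball. Convexity gives $D(z')\le D(z)$ and $\|Gz'\|\le(1-c)\delta+c\|Gz\|$. Therefore

$$c(\delta-\|Gz\|)\le\delta-\|Gz'\|\le\|G\|\,d(z',S)\le\kappa\|G\|D(z)^\theta.$$

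Since $1/c=O(1+\|z\|)$, this and (3.14) give $\omega(t)=O(t^{\theta^2})$.

In case (b), let $S$ contain the closed ball of radius $\rho>0$ about $\hat z$. Suppose that $D=D(z)>0$. For each $l$ write $z=P_{F_l}z+v$, where $\|v\|\le D$. Then

$$\frac{\rho z+D\hat z}{\rho+D}=\frac{\rho P_{F_l}z+D(\hat z+\rho v/D)}{\rho+D}\in F_l.$$

The point on the left does not depend on $l$, so it lies in $S$. Hence $d(z,S)\le D(z)\|z-\hat z\|/\rho$, and (c) holds with $\theta=1$. □

*Remark 3.3* Case (b) imposes no quantitative lower bound on the residuals. It includes $Ux=x-\varphi(d(x,C))(x-P_Cx)$, where $C$ is a ball and $\varphi:[0,\infty)\to[0,1]$ is strictly increasing and vanishes arbitrarily fast at $0$. Such operators are the reason for normalizing the residuals in (3.1).

Projections satisfy (3.13) for every $\theta\in(0,1]$ with a suitable $\kappa$. This gives the following result for the MSEP.

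**Corollary 3.1** *Let $U_i=P_{C_i}$ and $T_j=P_{Q_j}$, and assume* (A3). *Suppose that $\|Ax-By\|$ attains its minimum on $\bigcap_iC_i\times\bigcap_jQ_j$, and that either this minimum is zero or* (3.12) *holds. Then Algorithm* 3.1 *with $\lambda_n=1/\log(n+2)$ converges strongly to the minimizer nearest to $(x_0,y_0)$.*

If even (A1) fails, one can minimize the proximity function

$$h(x,y)=\frac12\sum_i\alpha_i\,d(x,F(U_i))^2+\frac12\sum_j\beta_j\,d(y,F(T_j))^2+\frac12\|Ax-By\|^2,$$

where $\alpha_i,\beta_j>0$. For projections, this is the function that motivates (1.2) in [5]. Introduce $\mathbf x=(x,x^1,\dots,x^p)$ and $\mathbf y=(y,y^1,\dots,y^r)$. Let $U_i$ act on the component $x^i$ only and $T_j$ on $y^j$ only, and set

$$\mathbf A\mathbf x=\bigl(Ax,(\sqrt{\alpha_i}(x-x^i))_i,0\bigr),\qquad\mathbf B\mathbf y=\bigl(By,0,(\sqrt{\beta_j}(y-y^j))_j\bigr).\tag{3.15}$$

**Corollary 3.2** *Assume* (A2)–(A4), *and suppose that $h$ has a minimizer. Suppose also that each $U_i$ and each $T_j$ is a projection or has a fixed-point set with nonempty interior. If Algorithm* 3.1 *is applied to the data* (3.15), *then the components $(x_n,y_n)$ converge strongly to a minimizer of $h$.*

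*Proof* The new feasible set is a product of nonempty sets. Hence (A1) holds, and so does (3.12) with $\theta=1$. Minimizing $\frac12\|\mathbf{Ax}-\mathbf{By}\|^2$ over $x^i\in F(U_i)$ and $y^j\in F(T_j)$ gives $h(x,y)$. So the new least-gap problem has solutions, and their $(x,y)$-components minimize $h$. Choose a feasible $\hat z$ whose components are interior to the corresponding fixed-point sets whenever these have interior points. Theorem 3.2(c) applies with $\theta=1$. □

## 4 The classes of problems that admit a convergent algorithm

In Theorem 3.1 the choice of $\{\lambda_n\}$ depends on a bound for the modulus. We now show that no method based on evaluations can avoid this dependence.

A *gauge* is a continuous, concave, nondecreasing function $\psi$ on $[0,1]$ with $\psi(0)=0<\psi(1)$. Let $\Psi$ be a nonempty family of gauges. Denote by $\mathcal P(\Psi)$ the class of all problems, in arbitrary Hilbert spaces, that satisfy (A1), (A2), $\Gamma\neq\emptyset$, and

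$$\omega(t)=O(\psi(t))\quad(t\downarrow0)\qquad\text{for some }\psi\in\Psi\text{ and some }\hat z\in S.$$

Each such class contains all the consistent problems considered in [5].

For the lower bound we use a small family of MSEPs. Write $x=(\xi_1,\xi_2,\xi_3,\xi_4)\in\mathbb R^4$, call $\xi_4$ the *height* of $x$, and put

$$X=[0,1]\times[1,2]\times[0,1]\times[0,1],\qquad L=\{x:\xi_4=0\}.$$

Let $C\subset X$ be a closed convex set whose *base* $C\cap L$ is nonempty. The *test problem* of $C$ has $H_1=\mathbb R^4$, $H_2=H_3=\mathbb R$, and

$$U_1=P_C,\qquad U_2=P_L,\qquad T_1=P_{\{0\}},\qquad Ax=\xi_2,\qquad By=y.\tag{4.1}$$

Its least-gap solutions are the pairs $(x,0)$ in which $x$ minimizes $\xi_2$ over the base.

A *method* knows all the data except $C$ and may use a random seed. At step $n\ge1$ it chooses any $w_n\in\mathbb R^4$, receives the *answer* $P_Cw_n$, and outputs a pair $(x_n,y_n)$. Its choices are measurable functions of the seed and of the answers received so far. There is no restriction on memory or arithmetic. An algorithm that makes finitely many evaluations per iteration fits this model if its latest iterate is repeated as the output. The method *solves* a test problem if its outputs converge almost surely to a point of $\Gamma$, which may depend on the seed.

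**Theorem 4.1** *For a nonempty family $\Psi$ of gauges, the following are equivalent.*

(i) *There is a function $\chi:(0,1]\to(0,\infty)$ such that, as $t\downarrow0$, we have $\chi(t)\to0$ and $\psi(t)=O(\chi(t))$ for every $\psi\in\Psi$.*

(ii) *There is one sequence $\{\lambda_n\}$ satisfying* (A4) *for which Algorithm* 3.1 *converges strongly to $P_\Gamma z_0$ for every problem in $\mathcal P(\Psi)$, every $z_0$, and all weights satisfying* (A3).

(iii) *Some method solves every test problem in $\mathcal P(\Psi)$.*

*Proof* For (i)⇒(ii), use (3.11) with $\chi_n=\chi(t_n)$ and apply Theorem 3.1. The implication (ii)⇒(iii) holds because Algorithm 3.1 is a method. It remains to prove (iii)⇒(i). Fix a method as in (iii).

*Step 1. Cuts and positions.* We repeatedly use the following observation. Suppose that a closed convex set $C'\subset C$ contains the first $n$ answers of a run on $C$. Then, with the same seed, the runs on $C$ and $C'$ have the same first $n$ answers and outputs, and the same query $w_{n+1}$. Indeed, $P_Cw\in C'$ implies $P_{C'}w=P_Cw$.

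Let $\varphi$ be a continuous convex function with $\varphi\le1$ on $X$, and let $0<\varepsilon\le1$. The corresponding *cut* of $C$ is

$$C[\varphi,\varepsilon]=\{x\in C:\xi_4\ge\varepsilon\varphi(x)\}.$$

It keeps every point of $C$ of height at least $\varepsilon$. Its base is $C\cap L\cap\{\varphi\le0\}$, however small $\varepsilon$ is.

A *position* is a quadruple $(C,J,n,\tau)$ with the following properties:

- $C$ is obtained from $X$ by finitely many cuts;
- $J\subset[0,1]$ is a nondegenerate closed interval, $n\ge0$, and $0<\tau\le1$;
- with probability greater than $3/4$, the first $n$ answers on $C$ all have height at least $\tau$.

We start from the position $(X,[0,1],0,1)$.

*Step 2. A waiting move.* We claim that from any position $(C,J,n,\tau)$ one can pass to a position $(C',J',n+1,\tau')$ with

$$J'\subset J,\qquad\tau'\le\tau,\qquad C'=C[d(\xi_3,J'),\varepsilon]\quad\text{for some }\varepsilon\le\tau.$$

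Let $E$ be the event in the definition of the given position, and let $a$ be the $(n+1)$st answer on $C$. The interval $J$ contains arbitrarily many disjoint nondegenerate closed intervals. So one of them, $J'$, is such that $E'=E\cap\{\xi_3(a)\notin J'\}$ still has probability greater than $3/4$.

Put $C^\varepsilon=C[d(\xi_3,J'),\varepsilon]$ for $0<\varepsilon\le\tau$, and fix a seed in $E'$. By Step 1, the first $n$ answers and the query $w_{n+1}$ are the same on $C^\varepsilon$ as on $C$. The points of positive height are dense in $C$, because $C$ is convex and contains points of height $1$. Hence $d(w_{n+1},C^\varepsilon)\to d(w_{n+1},C)$ as $\varepsilon\downarrow0$, and (2.2) gives $P_{C^\varepsilon}w_{n+1}\to a$. For small $\varepsilon$, the third coordinate of this answer therefore lies outside $J'$. By the definition of $C^\varepsilon$, its height is then positive.

By Fatou's lemma along $\varepsilon=\tau/m$, there is one $\varepsilon$ for which the first $n+1$ answers on $C^\varepsilon$ have positive height with probability greater than $3/4$. A sufficiently small $\tau'\le\tau$ completes the move.

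*Step 3. Tilting the base.* For positive integers $j_1<j_2<\cdots$, put

$$\eta_k=2^{-j_k},\qquad\delta_1=1,\qquad\delta_{k+1}=\delta_k+\eta_k,\qquad\varphi_k(s)=\delta_k+\eta_k|s-\zeta_k|,$$

where $\zeta_k=0$ for odd $k$ and $\zeta_k=1$ for even $k$. On $[0,1]$ we have $\delta_k\le\varphi_k\le\delta_{k+1}\le2$.

Stage $k$ starts from the position $(C,J,n,\tau)$ reached so far. Set $\varepsilon_k=\tau$ and replace $C$ by $C[\varphi_k(\xi_1)-\xi_2,\varepsilon_k]$. By Step 1, the result is again a position. For every test problem whose set is contained in this cut,

$$e(z)\le t\quad\Longrightarrow\quad|Gz|\ge\delta_k-4t/\varepsilon_k.\tag{4.2}$$

To see this, recall that $e=D$ for projections. So $|y|\le t$, $|\xi_4|\le t$, and $x$ is within distance $t$ of a point $x'$ of the cut. Then $\xi_4'\le2t$, whence $\xi_2'\ge\delta_k-2t/\varepsilon_k$. Finally, $Gz=\xi_2-y\ge\xi_2'-2t$ and $\varepsilon_k\le1$.

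Now perform waiting moves indefinitely. This gives positions $(C_m,J_m,m,\tau_m)$ for $m>n$. Let $C_\infty=\bigcap_mC_m$. Its base is the nonempty set

$$\Bigl\{x\in X\cap L:\ \xi_2\ge\varphi_k(\xi_1),\ \xi_3\in\bigcap_mJ_m\Bigr\}.$$

The test problem of $C_\infty$ has least gap $\delta_k$, and all its solutions have $\xi_1=\zeta_k$. By (4.2), its modulus is at most $4t/\varepsilon_k$. Every gauge satisfies $\psi(t)\ge\psi(1)t$, so this problem belongs to $\mathcal P(\Psi)$. Thus $\xi_1(x_m)\to\zeta_k$ almost surely in the run on $C_\infty$.

The set $C_\infty$ contains all points of $C_m$ of height at least $\tau_m$. By Step 1, we can therefore choose $m=m_k>n$ such that the run on $C_m$ has, with probability greater than $2/3$, the property

$$\text{the first $m$ answers have height at least $\tau_m$, and }|\xi_1(x_m)-\zeta_k|<\tfrac13.\tag{4.3}$$

End stage $k$ at this position, and discard the later waiting moves.

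We make these choices once for each finite sequence $j_1<\dots<j_k$, by induction on $k$. Then $\varepsilon_{k+1}=\tau_{m_k}\le\varepsilon_k$ depends only on $(j_1,\dots,j_k)$. Denote it by $\varepsilon(j_1,\dots,j_k)$.

*Step 4. The limit problem.* For an infinite sequence $j_1<j_2<\cdots$, let $C^*$ be the intersection of the sets at the ends of all stages, and let $J^*$ be the intersection of the corresponding intervals. Put $\delta^*=\lim_k\delta_k\le2$. The base of $C^*$ is the nonempty set

$$\{x\in X\cap L:\ \xi_2\ge\delta^*,\ \xi_3\in J^*\},$$

so the least gap is $\delta^*$.

Every cut made after stage $k$ keeps the points of height at least $\tau_{m_k}$. By (4.3) and Step 1, the run on $C^*$ satisfies $|\xi_1(x_{m_k})-\zeta_k|<1/3$ with probability greater than $2/3$, for every $k$. Consequently $\|x_{m_{k+1}}-x_{m_k}\|>1/3$ with probability greater than $1/3$, for every $k$. So the method does not solve the test problem of $C^*$.

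Since $\delta^*-\delta_k\le2\eta_k$, (4.2) shows that the modulus of this problem satisfies

$$\omega(t)\le2\eta_k+4t/\varepsilon_k\qquad\text{for all }k\text{ and all }t>0.\tag{4.4}$$

*Step 5. The common majorant.* Only finitely many increasing sequences of positive integers end with a given $j$. Hence we can choose numbers $\sigma_j>0$, strictly decreasing to $0$, with

$$\sigma_j\le2^{-j}\varepsilon(j_1,\dots,j_k)\qquad\text{whenever } j_1<\dots<j_k=j.$$

We claim that every $\psi\in\Psi$ satisfies $\psi(\sigma_j)<2^{-j}$ for all large $j$.

If not, choose $j_1<j_2<\cdots$ with $\psi(\sigma_{j_k})\ge2^{-j_k}$, and form $C^*$ for this sequence. The numbers $\rho_k=\eta_k\varepsilon_{k+1}$ decrease to $0$. They satisfy $\rho_k\ge\sigma_{j_k}$, and so $\psi(\rho_k)\ge\eta_k$. For $k\ge2$ and $\rho_k\le t\le\rho_{k-1}$, monotonicity and concavity give

$$\psi(t)\ge\eta_k,\qquad\psi(t)\ge\frac{t}{\rho_{k-1}}\psi(\rho_{k-1})\ge\frac t{\varepsilon_k}.$$

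By (4.4), $\omega(t)\le6\psi(t)$ for $0<t\le\rho_1$. The test problem of $C^*$ thus lies in $\mathcal P(\Psi)$, yet by Step 4 the method does not solve it. This contradiction proves the claim.

Define $\chi(t)=2^{-j}$ for $\sigma_{j+1}<t\le\sigma_j$, and $\chi(t)=1$ for $t>\sigma_1$. Then $\chi(t)\to0$ as $t\downarrow0$, and every $\psi\in\Psi$ satisfies $\psi\le\chi$ near $0$. This is (i). □

**Corollary 4.1** *No deterministic or randomized method solves all the test problems* (4.1).

*Proof* By Theorem 4.1, it suffices to show that the family of all gauges violates (i). Given a positive $\chi$ with $\chi(t)\to0$ as $t\downarrow0$, choose $\sigma_j\downarrow0$ in $(0,1]$ with $\chi(\sigma_j)\le4^{-j}$. The gauge

$$\psi(t)=\sum_{j\ge1}2^{-j}\min\{1,t/\sigma_j\}$$

satisfies $\psi(\sigma_j)/\chi(\sigma_j)\ge2^j$. □

## 5 Results and discussion

Under the hypotheses of any of the four theorems of [5], Algorithm 3.1 converges strongly to the nearest solution. It uses the same operator evaluations per step and no operator norms. Strong convergence for consistent problems was already available by other methods. The gain here is that the same iteration also solves the least-gap problem when $Ax=By$ cannot be met, under condition (3.9) or in the cases listed in Theorem 3.2.

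The results have two limitations. First, the steps in (3.1) are prescribed and diminishing, and we claim no convergence rate. On a problem known to be consistent, (1.2) may well be faster. Second, Theorem 4.1 concerns classes defined through the gap modulus. It does not rule out convergent methods for classes defined by other structure.

## 6 Conclusion

For firmly quasi-nonexpansive operators with demiclosed residuals, consistency of the MSECFP can be replaced by attainment of the least gap, and weak convergence by strong convergence. The price is a regularization parameter that decreases slowly relative to the gap modulus. A family of concave bounds on this modulus admits a convergent method based on evaluations exactly when it has a common asymptotic majorant tending to zero, and Algorithm 3.1 is then such a method.
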